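# THE COST OF FOLLOWING BROWNIAN PATHS ON COMPACT LIE GROUPS AND RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many observations of the driving noise are needed to follow a Brownian process up to a large time $T$. An algorithm may observe any $N$ continuous linear functionals of the noise, chosen adaptively. On a non-Abelian compact connected Lie group, under Hörmander's condition, the least mean square error at time $T\ge1$ has exact order $\min(1,T^2/N)$. If the group is semisimple and $N=o(T^2)$, the conditional law of the endpoint tends weakly to the Haar measure. For Brownian motion constructed on the frame bundle of a compact Riemannian manifold, uniform approximation to a tolerance which vanishes subexponentially costs $\exp((2\lambda+o(1))T)$ observations, where $\lambda$ is the top Lyapunov exponent of the frame flow. This exponent is positive for every surface of nonconstant or negative curvature, and for an open dense set of metrics in each higher dimension.

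*Keywords:* Monte Carlo; Compact Lie group; Strong approximation; Lower bound; Lyapunov exponent

*2020 Mathematics Subject Classification:* Primary 65C30; Secondary 58J65, 37H15

## 1. Introduction

### 1.1. Pathwise algorithms over long times

Said and Manton [1] compute the Haar integral $\bar f$ of a function on a compact Lie group from the time average $\hat f_T=T^{-1}\int_0^Tf(W_t)\,dt$ of a Brownian process $W$. Good precision calls for a large $T$. The path is then replaced by a numerical approximation which is uniformly close to it on $[0,T]$. Their error estimates rest on Gronwall's lemma, and the explicit one, Proposition 7 of [1], contains a factor $\exp(cT^3)$. They also carry the method over to compact Riemannian manifolds.

The question considered here is how far the dependence on $T$ can be improved, by any algorithm. The answers for groups and for manifolds turn out to be very different.

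* **On a non-Abelian compact Lie group, the cost is quadratic.** Under Hörmander's condition, the least mean square error at time $T\geq 1$ from $N$ observations has order $\min(1,T^2/N)$. The exponential scheme of [1] attains it (Propositions 2 and 3).
* **Below this threshold, the observations are asymptotically useless.** If the group is semisimple and $N=o(T^2)$, then $W_T$ is conditionally equidistributed. No estimate of $\hat f_T$ then does asymptotically better than the constant $\bar f$ (Propositions 3 and 4).
* **On a compact Riemannian manifold, the exponential growth rate of the cost is $2\lambda$.** This concerns uniform approximation of the frame bundle construction, with tolerance tending to zero subexponentially (Propositions 5 and 8). Among surfaces, $\lambda=0$ only for constant nonnegative curvature. In higher dimensions, $\lambda>0$ for generic metrics (Proposition 9).

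The closest lower bounds concern a fixed time interval. Clark and Cameron [2] showed that unobserved Lévy areas force an error of order $N^{-1/2}$. Müller-Gronbach [3] treated adaptively chosen values of the noise. Dickinson [4] treated fixed linear functionals, for the second iterated integral. Convergence rates on a fixed interval, for groups and manifolds, are obtained and surveyed by Cox and Luesink [5]. These results do not describe how errors accumulate as $T\to\infty$. The difficulty is that a single observation may involve the whole interval, and may be chosen to cancel errors left by earlier ones. Conditioning therefore destroys the independence of increments.

The exponent $\lambda$ was introduced by Carverhill and Elworthy [6], and computed for hyperbolic and noncompact symmetric spaces in [6, 7, 8]. It is a familiar principle that Lyapunov exponents govern the growth of numerical errors. The point of Proposition 8 is that no choice of observations avoids this growth. Its proof combines resampling of the unobserved noise, a standard source of lower bounds (see for instance [9]), with the Gaussian rotation of Maurey and Pisier and with Yomdin's reparametrisation method [10]. Positivity of $\lambda$ is an application of the invariance principle of Ledrappier [11] and Baxendale [12]. Recent general criteria for volume-preserving flows are given in [13].

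### 1.2. Brownian processes and linear observations

Let $B$ be a standard Brownian motion in $\mathbb R^q$ and let $V_1,\dots,V_q$ be smooth vector fields on a compact manifold without boundary. Consider

$$du_t=\sum_{i=1}^qV_i(u_t)\circ dB^i_t,\qquad u_0=u. \tag{1}$$

Its flow is written $\phi_{s,t}$, with $\phi_t=\phi_{0,t}$. Smoothness of this flow, moment bounds for its derivatives and the support theorem are used as in [14]. Two cases are studied.

*The group case.* The manifold is a compact connected Lie group $G$, realised as a group of unitary matrices. The $V_i$ are the left invariant fields of $X_1,\dots,X_q\in\mathfrak g$, and $W_t=u_t$ starts at the identity. Hörmander's condition, that the $X_i$ generate $\mathfrak g$, is always assumed. This is condition (E2) of [1], with the covariance matrix absorbed into the $X_i$. For a finite dimensional unitary representation $U$ without invariant vectors, $\frac12\sum_i dU(X_i)^2$ is then strictly negative definite, so

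$$\|\mathbb E\,U(W_t)\|\le e^{-ct}. \tag{2}$$

Irreducible unitary representations are denoted $U^\delta$ and their dimensions $d_\delta$.

*The Riemannian case.* The manifold is the orthonormal frame bundle $\pi:O(S)\to S$ of a compact connected Riemannian manifold of dimension $d=q\ge2$. The $V_i$ are the canonical horizontal fields, and $W_t=\pi u_t$ has generator $\Delta/2$.

For a step $h\le1$, put $t_j=jh$ and $\Delta_jB=B_{t_j}-B_{t_{j-1}}$. The exponential and geodesic schemes of [1] are both given by

$$u^h_t=\exp\Big(\frac{t-t_{j-1}}h\sum_i\Delta_jB^i\,V_i\Big)u^h_{t_{j-1}},\qquad t_{j-1}\le t\le t_j. \tag{3}$$

The corresponding approximation of $W$ is $W^h$.

An *algorithm with $N\ge1$ observations* evaluates $b_k=\int_0^T\langle e_k,dB\rangle$ for $k=1,\dots,N$. Each $e_k$ has bounded variation and depends measurably on $b_1,\dots,b_{k-1}$ and on an independent random seed. This covers every continuous linear functional of the path. The output is measurable with respect to the $\sigma$-field $\mathcal I$ generated by the seed and the $b_k$.

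By Gram–Schmidt, the $e_k$ may be taken orthonormal in $L^2([0,T];\mathbb R^q)$. Successive Gaussian conditioning shows that the $b_k$ are then independent standard normal variables. It also shows that the law of $B$ given $\mathcal I$ is the same as if the $e_k$ had been fixed in advance [15]. Two consequences will be used.

**(O1)** Let $b'_k$ be new independent standard normal variables. Then $B'=B+\sum_k(b'_k-b_k)\int_0^\cdot e_k$ is a Brownian motion independent of $\mathcal I$.

**(O2)** Fix a finite dimensional subspace $\mathsf K$ of $L^2([0,T];\mathbb R^q)$, and write $B=B^\circ+\int_0^\cdot\xi$, where $\xi$ is the component of the white noise in $\mathsf K$. Let $Q$ be the orthogonal projection of $\mathsf K$ onto $\mathsf K\cap\{e_1,\dots,e_N\}^\perp$, and let $P=I-Q$. Then $P$ has rank at most $N$. Given $\mathcal G=\sigma(\mathcal I,B^\circ,P\xi)$, the vector $Q\xi$ is standard Gaussian in the range of $Q$.

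Throughout, $|\cdot|$ is a Euclidean norm and $\|\cdot\|$ an operator norm. Positive constants $c,C$ never depend on $T$, $N$, $h$ or the algorithm.

## 2. The unobserved part of the noise

Both lower bounds start from the fact that $N$ observations capture little of the gradient of the solution, in directions which oscillate on many more than $N$ cells.

Let $1\le\tau\le T$ and divide $[0,\tau]$ into $M\ge\tau$ cells of length $h=\tau/M$. Let $\psi_j$ equal $h^{-1/2}$ on the first half of cell $j$, $-h^{-1/2}$ on its second half, and zero elsewhere. Placing each $\psi_j$ in each of the $q$ coordinates gives an orthonormal basis of a space $\mathsf K\cong\mathbb R^{qM}$, to which (O2) is applied.

The variable $u_\tau$ is smooth in the sense of Malliavin [16]. By Fubini's theorem and Sobolev embedding, it is a smooth function of $\xi$ for almost every $B^\circ$. Derivatives in $\xi$ are denoted $\nabla$, and their norms are bounded by those of the full Malliavin derivatives. Put

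$$Y_i(t)=D\phi_t(u)^{-1}V_i(u_t),\qquad Y_{li}(t)=D\phi_t(u)^{-1}[V_l,V_i](u_t),$$

so that $dY_i=\sum_lY_{li}\circ dB^l$. Variation of constants gives $\nabla u_\tau=D\phi_\tau(u)\,\mathbf y$, where the matrix $\mathbf y$ has columns

$$y_{ji}=\int\psi_j(t)Y_i(t)\,dt=\sum_lY_{li}(t_{j-1})\beta^l_j+r_{ji},\qquad \mathbb E|r_{ji}|^2\le Ch^3. \tag{4}$$

Here the $\beta_j^l=\int\psi_jB^l\,dt$ are independent $\mathcal N(0,h^2/12)$ variables. To obtain (4), expand $Y_i$ to first order in $B$ on the cell. The remainder has $L^2$ norm $O(h)$, while $\int\psi_j=0$ and $\int|\psi_j|=h^{1/2}$.

In general, the constants in this section depend on $\tau$. In the group case they do not, since the pulled back fields have the form $\mathrm{Ad}(W_t)X$ and are bounded.

**Proposition 1.** *For every algorithm with $N$ observations,*

$$\mathbb E|\mathbf yP|^2\le Ch^2\big(N+M\sqrt h\big). \tag{5}$$

*Proof.* The remainders in (4) contribute at most $CMh^3$. It is therefore enough to bound $\mathbb E|P(a\beta)|^2$. Here $a$ is a scalar coordinate of some $Y_{li}$, and $a\beta$ has entries $a(t_{j-1})\beta^l_j$ at the places $(j,i)$ and zeros elsewhere. The variable $a^*=\sup_{t\le\tau}|a(t)|$ satisfies $\mathbb E(a^*)^4\le C$, and $\mathbb E|a(t)-a(s)|^4\le C|t-s|^2$.

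Group the cells into $m\le2M\sqrt h$ consecutive runs, each lasting at most $2\sqrt h$. Let $\bar a$ be $a$ frozen at the start of each run. Then

$$\mathbb E|(a-\bar a)\beta|^2\le CMh^2\sqrt h.$$

Define $\beta'$ from the process $B'$ of (O1). Bessel's inequality gives $|\beta-\beta'|^2\le h^2\sum_k(b_k-b_k')^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\bar a(\beta-\beta')|^2\le Ch^2N.$$

By convexity, $|P(\bar a\beta')|\le a^*\max_s|P(s\beta')|$, where $s$ ranges over the $2^m$ choices of one sign per run. Since $\beta'$ is independent of $P$, each $Z_s=12h^{-2}|P(s\beta')|^2$ is stochastically dominated by a $\chi^2_N$ variable. Hence

$$\mathbb E\exp\big(\max_sZ_s/4\big)\le2^{m+N/2}.$$

Thus $\max_sZ_s$ has $L^2$ norm at most $C(m+N)$, and $\mathbb E|P(\bar a\beta')|^2\le Ch^2(m+N)$. The three estimates give (5). ∎

## 3. The quadratic law on compact Lie groups

In this section, $\tau=T\ge1$, $M\ge T$ and $h=T/M$.

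### 3.1. The error of the exponential scheme

Translations of $G$ are isometries. For this reason, local errors are added but not amplified.

**Proposition 2.** *In the group case,*

$$\mathbb E\max_{j\le M}|W_{t_j}-W^h_{t_j}|^2\le CTh,\qquad \mathbb E\sup_{t\le T}|W_t-W^h_t|^2\le C(T+\log M)h.$$

*Proof.* Write $w_j=W^h_{t_j}$ and $\zeta_j=W_{t_{j-1}}^{-1}W_{t_j}\exp(-\sum_i\Delta_jB^iX_i)-I$. Then

$$W_{t_k}w_k^{-1}-I=\sum_{j\le k}W_{t_{j-1}}\,\zeta_j\,w_{j-1}^{-1}.$$

In the stochastic Taylor expansion of $\zeta_j$, the terms of order $h^{1/2}$ cancel. Those of order $h$ are Lévy areas, which are centred. Those of order $h^{3/2}$ are odd in $B$. Therefore $\mathbb E|\zeta_j|^2\le Ch^2$ and $|\mathbb E\zeta_j|\le Ch^2$.

Each $\zeta_j$ is independent of the past, and its two neighbouring factors are unitary. Doob's inequality bounds the first expectation in the statement by $C(Th+T^2h^2)$. This expectation is also bounded by a constant, so it is at most $CTh$.

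On a cell, the oscillations of $W$ and $W^h$ have sub-Gaussian tails at scale $\sqrt h$. Their maximum over the cells has mean square at most $Ch(1+\log M)$, which gives the second bound. ∎

### 3.2. A lower bound for all algorithms

In preparation, let $L=-\Delta_\xi+\xi\cdot\nabla$ be the Ornstein–Uhlenbeck operator on $\mathsf K$. Let $L_Q$ be the same operator in the variable $Q\xi$ alone. For a smooth matrix valued functional $F$, Gaussian integration by parts, conditionally on $\mathcal G$, gives

$$\mathbb E[L_QF\mid\mathcal I]=0,\qquad \mathbb E\langle F,L_QF\rangle=\mathbb E|Q\nabla F|^2,$$

$$\mathbb E|L_QF|^2=\mathbb E|Q\nabla F|^2+\mathbb E|Q\nabla^2F\,Q|^2\le\mathbb E|LF|^2.$$

Put $\hat F=\mathbb E[F\mid\mathcal I]$. Applying the Cauchy–Schwarz inequality to $\mathbb E\langle F-\hat F,L_QF\rangle$ yields

$$\mathbb E|F-\hat F|^2\ge\frac{(\mathbb E|Q\nabla F|^2)^2}{\mathbb E|LF|^2}. \tag{6}$$

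For $\kappa>0$, the variable $\kappa\hat F$ is the conditional expectation of $\kappa F-L_QF$. Expanding the square yields

$$\kappa^2\,\mathbb E|\hat F|^2\le\mathbb E|L_QF-\kappa F|^2\le\mathbb E|LF-\kappa F|^2+2\kappa\,\mathbb E|P\nabla F|^2. \tag{7}$$

**Proposition 3.** *In the group case, let $d_\delta>1$ and $F=U^\delta(W_T)$. For $T\ge1$ and every algorithm with $N$ observations,*

$$\mathbb E|F-\hat F|^2\ge c\min(1,T^2/N), \tag{8}$$

$$\mathbb E|\hat F|^2\le C\big(\sqrt N/T+T^{-1/3}\big). \tag{9}$$

*The constants depend only on $G$, the $X_i$ and $\delta$.*

*Proof.* Put $\theta=Mh^2=T^2/M$. It will be shown that $F$ is nearly an eigenfunction of $L$, with eigenvalue of order $\theta$.

Let $F_j=U^\delta(W_{t_j})$ and $Z_j=F_{j-1}^\dagger F_j$. The factor $Z_j$ depends only on the increments in cell $j$. Hence

$$LF=\Big(\sum_{j=1}^MF_{j-1}\Theta_jF_{j-1}^\dagger\Big)F,\qquad\Theta_j=(LZ_j)Z_j^\dagger. \tag{10}$$

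The $\Theta_j$ are identically distributed, and each is independent of the earlier cells. By (4), $\mathbb E|\nabla Z_1|^2\le Ch^2$. Second derivatives of $Z_1$ are integrals of bounded matrices against $\psi_1(s)\psi_1(t)$, so $|\nabla^2Z_1|\le Ch$. It follows that $\mathbb E|\Theta_1|^2\le Ch^2$.

Integration by parts gives $\Gamma:=\mathbb E\Theta_1=\sum_i\mathbb E[\partial_iZ_1\,\partial_iZ_1^\dagger]$. Thus $|\Gamma|\le Ch^2$ and, by (4),

$$\operatorname{tr}\Gamma=\frac{h^2}{12}\sum_{l,i}\big|dU^\delta([X_l,X_i])\big|^2+O(h^{5/2}).$$

The sum is positive. Otherwise, Hörmander's condition would make the image of $U^\delta$ Abelian, contrary to $d_\delta>1$. Set $\kappa=M\operatorname{tr}\Gamma/d_\delta$. For $h$ below a fixed $h_0$,

$$c\theta\le\kappa\le C\theta,\qquad\mathbb E|\nabla F|^2=d_\delta\kappa.$$

Now let $\Gamma_0$ be the traceless part of $\Gamma$. By (10),

$$(LF-\kappa F)F^\dagger=\sum_jF_{j-1}(\Theta_j-\Gamma)F_{j-1}^\dagger+\sum_jF_{j-1}\Gamma_0F_{j-1}^\dagger.$$

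The first sum is a martingale with mean square at most $CMh^2$. By Schur's lemma, conjugation by $U^\delta$ fixes no nonzero traceless matrix. So (2) bounds the mean square of the second sum by

$$Ch^4\sum_{j,k}e^{-c|j-k|h}\le CMh^3.$$

Since $\partial_{ji}F=dU^\delta(y_{ji})F$, Proposition 1 also applies. Altogether,

$$\mathbb E|LF-\kappa F|^2\le C\theta,\qquad \mathbb E|P\nabla F|^2\le C\theta\big(N/M+\sqrt h\big). \tag{11}$$

For (8), take $M=\lceil A(N+T)\rceil$ with a large constant $A$. Then $h\le h_0$, $\mathbb E|Q\nabla F|^2\ge c\theta$ and $\mathbb E|LF|^2\le C(\theta+\theta^2)$. Inequality (6) gives the lower bound $c\theta/(1+\theta)$, which implies (8).

For (9), inequalities (7) and (11) give

$$\mathbb E|\hat F|^2\le C\big(M/T^2+N/M+\sqrt{T/M}\big).$$

Take $M=\lceil T\sqrt N+T^{5/3}\rceil$. The condition $h\le h_0$ holds for large $T$, and (9) is trivial for bounded $T$. ∎

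If $G$ is not Abelian, its defining representation has a component with $d_\delta>1$. Scheme (3) uses $qM$ observations. Propositions 2 and 3 therefore give, uniformly in $T,N\ge1$,

$$\inf_{\text{algorithms}}\mathbb E|W_T-\hat W|^2\asymp\min(1,T^2/N). \tag{12}$$

If $G$ is semisimple, every nontrivial $U^\delta$ has $d_\delta>1$. When $N=o(T^2)$, it follows from (9) and the Peter–Weyl theorem that $\mathbb E[f(W_T)\mid\mathcal I]\to\bar f$ in $L^2$, for every continuous $f$.

### 3.3. The threshold for time averages

The time average fluctuates at scale $T^{-1/2}$. The threshold for reproducing this fluctuation is again $T^2$.

**Proposition 4.** *In the group case, let $G$ be semisimple and $f$ smooth. For any algorithms with $N=o(T^2)$ observations,*

$$T\,\mathbb E\big|\mathbb E[\hat f_T\mid\mathcal I]-\bar f\big|^2\longrightarrow0. \tag{13}$$

*On the other hand,*

$$\mathbb E\Big|\hat f_T-\frac1M\sum_{j=0}^{M-1}f(W^h_{t_j})\Big|^2\le C\big(T^{-2}+T/M\big), \tag{14}$$

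*which is $o(1/T)$ when $T\to\infty$ and $M/T^2\to\infty$.*

*Proof.* The transition density of $W$ is continuous and strictly positive [1]. Doeblin's argument then gives $T\,\mathbb E|\hat f_T-\bar f|^2\le C\|f\|_\infty^2$. By uniform approximation, it suffices to prove (13) for $f=U^\delta$ with $\delta$ nontrivial.

Put $s=(T\sqrt N)^{1/2}$, so that $s=o(T)$ and $N=o(s^2)$. Write

$$\int_0^TU^\delta(W_t)\,dt=\int_0^sU^\delta(W_t)\,dt+U^\delta(W_s)A.$$

The first term has mean square at most $Cs$. The matrix $A$ depends only on the increments after $s$, and $\mathbb E|A|^2\le CT$. Once these increments are fixed, the algorithm makes at most $N$ observations of $B$ on $[0,s]$, so (9) applies with horizon $s$. Conditioning on these increments and on $\mathcal I$ bounds the quantity in (13) by

$$C\big(s/T+\sqrt N/s+s^{-1/3}\big)\longrightarrow0.$$

For (14), let $\chi$ be a smooth solution of $\frac12\sum_iV_i^2\chi=f-\bar f$, as in [1]. Taylor's formula gives

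$$\chi(w_j)-\chi(w_{j-1})=\sum_iV_i\chi(w_{j-1})\Delta_jB^i+h\big(f(w_{j-1})-\bar f\big)+r_j.$$

Here $\mathbb E|r_j|^2\le Ch^2$, and the conditional mean of $r_j$ given the past is $O(h^2)$. Sum over $j$ and subtract Itô's formula for $\chi(W_T)$. The boundary terms are bounded, and $\mathbb E|\sum_jr_j|^2\le CT^2h$. By Proposition 2, the difference of the stochastic integrals also has mean square at most $CT^2h$. Dividing by $T^2$ gives (14). ∎

## 4. The exponential law on compact Riemannian manifolds

### 4.1. The error of the geodesic scheme

Embed $S$ isometrically in a Euclidean space. This also embeds $O(S)$, and distances will be measured in these spaces. Extend the $V_i$ to compactly supported fields. Over bounded time intervals, the suprema of the derivatives of the extended flow have all moments.

A curve of frames $u(r)$ has velocity $(v,A)=(\partial_r\pi u,(\nabla_ru)u^{-1})$, where $\nabla$ is now the Levi-Civita connection. This identifies $T_uO(S)$ with the fibre at $\pi u$ of $\mathcal E=TS\oplus\mathfrak{so}(TS)$. Differentiating (1) shows that $D\phi_t$ is parallel transport along $W$ for Kostant's connection [17],

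$$\tilde\nabla_x(v,A)=\big(\nabla_xv-Ax,\ \nabla_xA-R(x,v)\big), \tag{15}$$

where $R$ is the curvature tensor.

Stationary Brownian motion on $S$ is ergodic, and $W_1$ has a density. By the subadditive ergodic theorem, the limit

$$\lambda=\lim_{t\to\infty}t^{-1}\log\|D\phi_t(u)\|$$

exists almost surely and is a constant independent of $u$. The flow preserves the Liouville volume of $O(S)$, so $\lambda\ge0$.

Every nonzero parallel subbundle $E\subset\mathcal E$ has its own exponent $\lambda_E$. Almost surely, and uniformly over integers $0\le k\le l\le T$,

$$\log\big\|D\phi_{k,l}(u_k)|_E\big\|\le\lambda_E(l-k)+o(T). \tag{16}$$

To see this, choose a block length for which the mean logarithmic norm per unit time is close to $\lambda_E$. Then use submultiplicativity and Birkhoff's theorem for the blocks.

**Proposition 5.** *In the Riemannian case, let $\eta>0$ and $1/h=\lceil e^{(2\lambda+\eta)T}\rceil$. As $T\to\infty$,*

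$$\mathbb P\Big(\sup_{t\le T}|W^h_t-W_t|\le e^{-\eta T/4}\Big)\longrightarrow1.$$

*Proof.* Put $\alpha=\eta/20$, so that $\sqrt h\,e^{\lambda T}\le e^{-10\alpha T}$. On a unit interval, the uniform error of the Wong–Zakai scheme (3) has $L^2$ norm $O(h^{1/2-\gamma})$ for every $\gamma>0$, uniformly in the starting point [18, 5]. By Markov's inequality and (16), the following hold together with probability tending to one, for all integers $k\le l\le T$ and all $t\in[k,k+1]$:

* $|u^h_t-\phi_{k,t}(u^h_k)|\le e^{\alpha T}\sqrt h$;
* the first two derivatives of $\phi_{k,t}$ are bounded by $e^{\alpha T}$;
* on tangent vectors, $\|D\phi_{k,l}(u_k)\|\le e^{\lambda(l-k)+\alpha T}$.

Let $z_k=u^h_k-u_k$, and let $\bar z_k$ be its projection onto $T_{u_k}O(S)$. Then $|z_k-\bar z_k|\le C|z_k|^2$, and

$$|\bar z_{k+1}-D\phi_{k,k+1}\bar z_k|\le Ce^{\alpha T}\big(|z_k|^2+\sqrt h\big).$$

Suppose $|z_k|\le\sqrt h\,e^{\lambda k+3\alpha T}$ for $k<l$. Then $|z_k|^2\le\sqrt h\,e^{\lambda k}$, and summation gives $|\bar z_l|\le CT\sqrt h\,e^{\lambda l+2\alpha T}$. Also

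$$|z_l|\le e^{\alpha T}(|z_{l-1}|+\sqrt h)\le2e^{-6\alpha T},$$

so $|z_l|\le2|\bar z_l|$ for large $T$. This completes the induction. The bound $2e^{-6\alpha T}$ holds in the same way between integer times, and the proposition follows. ∎

### 4.2. A lower bound for all algorithms

Two preparations are needed. The first shows that unobserved noise reaches the most expanded directions. Let $E_0$ be the smallest parallel subbundle of $\mathcal E$ containing all vectors $(0,R(x,x'))$. At each point, these vectors have the same span as the brackets $[V_l,V_i]$. Hence all $Y_{li}(t)$ lie in $E_0(u)$. So do the increments of the $Y_i$, and therefore the columns of $\mathbf y$. Put

$$\Sigma_\tau=\frac1{12}\sum_{l,i}\int_0^\tau Y_{li}(t)Y_{li}(t)^*\,dt.$$

**Proposition 6.** *The probability that $\Sigma_\tau$ is positive definite on $E_0(u)$ tends to one as $\tau\to\infty$. If $\lambda>0$, then $E_0\ne0$ and $\lambda_{E_0}=\lambda$.*

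*Proof.* The space $E_0(u)$ is spanned by brackets transported back along finitely many paths from $\pi u$. Running each path forwards and then backwards gives a single path along which the transported brackets span $E_0(u)$. By the support theorem, the $Y_{li}(t)$ with $t\le1$ span $E_0(u)$ with positive probability.

By Fatou's lemma, this probability is lower semicontinuous in $u$. It is therefore bounded below on $O(S)$. The Markov property and the invariance of $E_0$ give the first assertion.

Next consider the section along $W$ whose coordinates in the frame $u_t$ are $(v+AB_t,A)$, with $v$ and $A$ constant. By (15), its covariant differential lies in $E_0$. Transport in $\mathcal E/E_0$ thus has norm at most $C(1+|B_t|)$. In particular, $E_0=0$ implies $\lambda=0$.

Otherwise, write the maps $D\phi_{k,k+1}$ in block triangular form. For integer $T$, the off-diagonal block of their product is a sum of $T$ terms. Each consists of transport in the quotient up to time $k$, one unit step, and transport in $E_0$ from time $k+1$. By (16), $\lambda\le\max(\lambda_{E_0},0)$. The inequality $\lambda_{E_0}\le\lambda$ is clear. ∎

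The second preparation shows that a curve of initial frames cannot be stretched much while its projection stays near a given path. It adapts Yomdin's argument [10] to a random flow of which only the projection to $S$ is constrained.

**Proposition 7.** *For each $\alpha>0$ there are integers $k,n$ and a number $\epsilon>0$ with the following property. Fix $\tau$, and put $T'=\tau+n\lfloor(T-\tau-1)/n\rfloor$. With probability tending to one as $T\to\infty$,*

$$\int_J\big|\partial_r\phi_{\tau,T'}(\sigma(r))\big|\,dr\le e^{2\alpha T},\qquad J=\Big\{r:\sup_{\tau\le t\le T}|\pi\phi_{\tau,t}(\sigma(r))-w_t|\le\epsilon\Big\}, \tag{17}$$

*simultaneously for all paths $w$ and all smooth curves $\sigma:[0,1]\to O(S)$ whose derivatives of orders $1,\dots,k$ are bounded by $e^{\alpha T}$.*

*Proof.* Let $0<\rho\le1$ and $s_m=\tau+mn$. Put $f_m=\phi_{s_{m-1},s_m}$ and

$$K_m=\max\Big(1,\ \|Df_m\|_\infty,\ \rho\max_{2\le j\le k}\|D^jf_m\|_\infty\Big).$$

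Call step $m$ *good* if any two frames at time $s_m$, whose projected trajectories stay within $2\epsilon$ during $[s_m,s_m+1]$, are within $\rho$ of each other. This event is independent of $K_m$. At a good step, $\phi_{\tau,s_m}(\sigma(J))$ lies in a ball of radius $\rho$.

For fixed $\rho$, the probability $p$ of a bad step tends to zero with $\epsilon$. Indeed, Itô's formula and Sobolev embedding show that

$$\sup_u|\pi\phi_t(u)-\pi u-uB_t|=O(t)\quad\text{in }L^2.$$

Apply this at $t=\epsilon,2\epsilon,\dots,d\epsilon$. The matrix $\epsilon^{-1/2}(B_\epsilon,\dots,B_{d\epsilon})$ has a fixed law and is almost surely invertible. The largest distance between two frames of the kind considered is therefore $O(\sqrt\epsilon)$ in probability.

Call an interval *small at step $m$* if the restriction of $\phi_{\tau,s_m}\circ\sigma$ to it, affinely reparametrised by $[0,1]$, has derivatives of orders $1,\dots,k$ bounded by $\rho$. At step $0$, the set $J$ is covered by $\lceil e^{\alpha T}/\rho\rceil$ small intervals.

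Take an interval which is small at step $m-1$. By the chain rule, its curve at step $m$ has derivatives bounded by $C_k\rho K_m$. Equal subdivision thus gives at most $C_kK_m$ intervals which are small at step $m$.

At a good step, $C_kK_m^{1/k}$ small intervals suffice to cover its intersection with $J$, up to finitely many points. To see this, translate and dilate so that the ball of radius $\rho$ becomes the unit ball, and call the resulting curve $g$. After subdivision into $C_kK_m^{1/k}$ parts and reparametrisation, $|g^{(k)}|\le1$. Let $g_0$ be the Taylor polynomial of $g$ of degree $k-1$. The derivatives of $g-g_0$ of orders $0,\dots,k$ are bounded by $1$. Hence $\{|g|\le1\}\subset\{|g_0|\le2\}$, and the latter set is a union of at most $k$ intervals. On each of these, after reparametrisation, equivalence of norms on polynomials bounds the derivatives of $g_0$, and so of $g$, by $C_k$. A final subdivision into $C_k$ parts proves the claim.

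The logarithms of these multiplying factors form a stationary, one-dependent sequence. Its mean is at most

$$\log C_k+(1/k+p)\,\mathbb E\log K_1. \tag{18}$$

Put $\Lambda=\mathbb E\log^+\|D\phi_1\|_\infty$, and choose the parameters in the following order:

1. $k\ge2$ with $(\Lambda+1)/k\le\alpha/4$;
2. $n$ with $\log C_k\le n\alpha/4$;
3. $\rho$ with $\mathbb E\log K_1\le n(\Lambda+1)$, which is possible by dominated convergence;
4. $\epsilon$ with $p\le1/k$.

Then (18) is at most $3n\alpha/4$. By the law of large numbers, with probability tending to one, $J$ is covered up to a null set by $e^{2\alpha T}$ intervals which are small at time $T'$. Each contributes at most $\rho$ to the integral in (17). ∎

**Proposition 8.** *In the Riemannian case, let $0<\eta<2\lambda$. There is $\epsilon>0$, depending only on $S$ and $\eta$, such that for any algorithms with $N\le e^{(2\lambda-\eta)T}$ observations and right continuous output paths $\hat W$,*

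$$\mathbb P\Big(\sup_{t\le T}|\hat W_t-W_t|\le\epsilon\Big)\longrightarrow0\qquad(T\to\infty).$$

*Proof.* Put $\alpha=\eta/16$ and take $k,n,\epsilon$ from Proposition 7. Fix $\tau\geq1$, and use the space $\mathsf K$ of Section 2 with $M=\lceil e^{(2\lambda-\eta/2)T}\rceil$. Then $N/M\to0$ and $\sqrt h\,e^{\lambda T}\ge ce^{4\alpha T}$.

Let $\xi'$ be an independent standard Gaussian vector in $\mathsf K$. Write $u_\tau=F(\xi)$, where the smooth function $F$ is determined by $B^\circ$. For $0\le r\le1$, set

$$\xi(r)=P\xi+\cos r\;Q\xi+\sin r\;Q\xi',\qquad\sigma(r)=F(\xi(r)).$$

Every noise in this family produces the same observations. By (O2), the conditional law of $(\xi(r),\partial_r\xi(r))$ given $\mathcal G$ does not depend on $r$. The output $\hat W$, the function $F$ and the flow after time $\tau$ are all $\mathcal G$-measurable.

Define $J$ by (17) with $w=\hat W$, and put $s(r)=|\partial_r\phi_{\tau,T'}(\sigma(r))|$. Neither $\mathbb P(r\in J)$ nor the law of $s(r)$ depends on $r$. The probability in the statement is at most

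$$\mathbb P(0\in J)=\mathbb E\,\mathrm{Leb}(J). \tag{19}$$

The derivatives of $\sigma$ must be bounded uniformly in $M$. Given $\mathcal G$, expand $F=\sum_mF_m$ into Hermite components in $Q\xi$. Different components remain orthogonal along the rotation, and $F_m(\xi(r))$ has covariance $\mathbb E[|F_m|^2\mid\mathcal G]\cos^m(r-r')$. The derivative of order $2j$ of $\cos^m$ at zero is at most $C_jm^j$ in absolute value. Hence

$$\mathbb E|\sigma^{(j)}(r)|^2\le C_j\sum_mm^j\,\mathbb E|F_m|^2\le C_j\sum_{i=1}^j\mathbb E|\nabla_\xi^iF|^2\le C_{j,\tau}.$$

By Sobolev embedding on $[0,1]$, the curve $\sigma$ meets the requirement of Proposition 7 with probability tending to one. When (17) holds, the part of $J$ where $s(r)\ge e^{3\alpha T}$ has measure at most $e^{-\alpha T}$. It follows that

$$\mathbb E\,\mathrm{Leb}(J)\le\mathbb P\big(s(0)<e^{3\alpha T}\big)+o(1). \tag{20}$$

It remains to bound $s(0)=|D\phi_{T'}(u)\,\mathbf yQ\xi'|$ from below. Insert (4) into $h^{-1}\mathbf y\mathbf y^*$. The remainders contribute $O(\sqrt h)$ in $L^1$. Replacing each $\beta^l_j\beta^{l'}_j$ by its mean introduces a martingale error of mean square $O(h)$, and leaves a Riemann sum for $\Sigma_\tau$. By Proposition 1, $h^{-1}\mathbb E|\mathbf yP|^2\to0$. Thus

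$$h^{-1}\mathbf yQ\mathbf y^*\longrightarrow\Sigma_\tau\quad\text{in probability},$$

as operators on $E_0(u)$.

On the event that $\Sigma_\tau$ is positive definite there, Proposition 6 gives, outside an event of vanishing probability,

$$\|D\phi_{T'}(u)\,\mathbf yQ\|\ge\sqrt h\,e^{(\lambda-\alpha/2)T}\ge ce^{7\alpha T/2}.$$

For any fixed matrix $A$ and any $a>0$, one has $\mathbb P(|A\xi'|<a\|A\|)\le a$. By (19) and (20), the upper limit of the probability in the statement is therefore at most the probability that $\Sigma_\tau$ is singular on $E_0(u)$. The number $\epsilon$ does not depend on $\tau$. Letting $\tau\to\infty$ and using Proposition 6 completes the proof. ∎

Suppose that $\epsilon_T\to0$ and $\log(1/\epsilon_T)=o(T)$. Let $N(T)$ be the least number of observations which achieves uniform error at most $\epsilon_T$ on $[0,T]$, with probability at least $1/2$. Propositions 5 and 8 give

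$$\lim_{T\to\infty}\frac{\log N(T)}T=2\lambda. \tag{21}$$

### 4.3. Positivity of the exponent

In constant curvature, $\lambda$ is known. It vanishes in the flat case, since $E_0=0$. It vanishes in positive curvature, since (15) then preserves a metric. In curvature $-1$ it equals $(d-1)/2$ [6, 7].

Two published results will be used for variable curvature.

* *The invariance principle* [11, 12], applied to the cotangent cocycle. Consider independent, identically distributed, volume-preserving diffeomorphisms of a compact manifold, whose derivatives and inverse derivatives have log-integrable norms. If all Lyapunov exponents vanish, then some probability measure on the projectivised cotangent bundle projects to the normalised volume and is invariant under almost every one of the diffeomorphisms.
* *Furstenberg's lemma* [19]. A connected, irreducible, unbounded subgroup of $SL(m,\mathbb R)$ preserves no probability measure on projective space.

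**Proposition 9.** *The exponent $\lambda$ is positive in each of the following cases:*

1. *$d=2$ and the curvature is not constant;*
2. *$d=3$ and the Ricci tensor has three distinct eigenvalues at some point;*
3. *$d\ge3$ and the metric belongs to a certain $C^2$-open, $C^\infty$-dense set of metrics on $S$.*

*Proof.* Suppose $\lambda=0$. Since volume is preserved, all exponents vanish. The invariance principle gives a measure invariant under almost every $\phi_1$. Its stabiliser is closed in the $C^1$ topology. By the support theorem for flows [14], the stabiliser contains every $\exp(\sum_iv^iV_i)$. The structure group $O(d)$ permutes these maps by conjugation, so the measure may be averaged over $O(d)$.

Disintegration now gives probability measures $\nu_z$ on the projective spaces of $\mathcal E_z^*$, for $z\in S$. They are preserved by transport along almost every geodesic segment. By Fubini's theorem, on a normal ball about almost any $z$, this family agrees almost everywhere with the radial transport of $\nu_z$. It therefore has a continuous version. This version is parallel along all geodesics and, by approximation, along all piecewise smooth paths.

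In particular, $\nu_z$ is invariant under the exponentials of the curvature operators of (15). Identify bivectors $\omega$ with elements of $\mathfrak{so}(T_zS)$. By the two Bianchi identities, these operators are

$$\tilde R_\omega(v,A)=\big(0,\ (\nabla_vR)\omega+\Phi_\omega A\big),\qquad\Phi_\omega A=[R\omega,A]-R[\omega,A]. \tag{22}$$

It will be shown that, on some nonempty open set, every covector $\ell$ in the support of $\nu_z$ annihilates $0\oplus\mathfrak{so}$. This is impossible. Indeed, transport $\ell$ in a direction $x$ and differentiate $\ell(0,A)=0$. By (15), $\ell(Ax,0)=0$ for all $A$ and $x$, so $\ell=0$.

If $d=2$, then $\tilde R_\omega(v,A)=(0,\pm dK(v)\omega)$, where $K$ is the Gaussian curvature. This operator has square zero, so its exponentials send $\ell$ to $\ell+t\,\ell\circ\tilde R_\omega$. Poincaré recurrence forces $\ell\circ\tilde R_\omega=0$ on the support of $\nu_z$. The required annihilation holds wherever $dK\ne0$.

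If $d\ge3$, consider the following condition on $R$ at a point.

**(G)** The $\Phi_\omega$ and the identity generate the full algebra of endomorphisms of $\mathfrak{so}(d)$, and no nonzero symmetric bilinear form makes all $\Phi_\omega$ skew.

The $\Phi_\omega$ are traceless, since $R$ is symmetric. Under (G), the group generated by their exponentials is irreducible and unbounded, and so is its dual. The part of $\nu_z$ carried by covectors with nonzero restriction to $\mathfrak{so}$ projects to an invariant measure on the projective space of $\mathfrak{so}^*$. By Furstenberg's lemma, this part is zero. Condition (G) is open, so its validity at one point gives the contradiction.

Failure of (G) is an algebraic condition on $R$. To see that (G) can hold, let $R$ be diagonal in the basis of coordinate bivectors, with distinct eigenvalues. Such an operator satisfies the first Bianchi identity. View the basis elements as the edges of a complete graph. For a triangle, choose signs so that $[\omega_1,\omega_2]=\omega_3$ cyclically, and let $r_1,r_2,r_3$ be the eigenvalues. Then

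$$\Phi_{\omega_1}\omega_2=(r_1-r_3)\omega_3,\qquad\Phi_{\omega_1}\omega_3=(r_2-r_1)\omega_2. \tag{23}$$

Moreover, $\Phi_{\omega_1}$ kills $\omega_1$ and all edges disjoint from it.

The squares of these operators are diagonal. Two adjacent edges are distinguished by the square belonging to either of them. For generic eigenvalues, two disjoint edges are distinguished by the square belonging to an edge which meets both. The generated algebra thus contains all diagonal matrices. By (23), it then contains all matrices.

A symmetric form making every $\Phi_\omega$ skew makes these squares self-adjoint, so it is diagonal. Its entries on a triangle satisfy $(r_1-r_3)a_3=(r_1-r_2)a_2$ and the two cyclic analogues. Together these give $a_1=-a_1$, so the form vanishes. This proves (G).

When $d=3$, there are no disjoint edges and every curvature operator is diagonal in a suitable frame. Its eigenvalues are distinct exactly when those of the Ricci tensor are. This gives case 2. In general, (G) holds on an open dense set of algebraic curvature tensors. Any small change of the curvature tensor at one point is produced by a $C^\infty$-small change of the metric, which gives case 3. ∎

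## 5. Discussion

In the design proposed in [1], the horizon is first chosen of order $\epsilon^{-2}$, for a precision $\epsilon$ on $\bar f$. The step is then chosen to follow the path. On a non-Abelian group, (12) shows that this requires at least order $\epsilon^{-4}$ observations, even for a small fixed root mean square tolerance on the path. For tolerance $\epsilon$, order $\epsilon^{-6}$ is necessary, and Proposition 2 shows that it is sufficient.

For manifolds, the geodesic scheme has the best possible exponential rate, but this rate is typically positive. On the round sphere, (1) is a left invariant equation on $SO(d+1)$, and Section 3 gives the threshold $T^2$. An arbitrarily small perturbation of the metric can replace this by an exponential. On a compact hyperbolic manifold, (21) reads $N(T)=e^{(d-1+o(1))T}$.

The cost depends on the equation, and not only on the law of its solution. Give $SU(2)$ a left invariant metric with three distinct Ricci eigenvalues. Its Brownian motion may be constructed from an orthonormal basis of left invariant fields, or from the frame bundle. The first construction has threshold $T^2$, while the second has exponential cost.

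These lower bounds concern approximation of the solution driven by the observed noise. They do not restrict approximation in law, or the evaluation of $\bar f$ by other arguments. They thus support the suggestion in [1] that the exponential random walk should be studied directly.

Some questions are left open. The rate in (9) is not claimed to be optimal. Proposition 8 concerns the whole path, and the corresponding statement for the endpoint alone is not proved here. For $d\ge3$, it remains to classify the manifolds with $\lambda=0$ and to determine their cost.

## References

[1] SAID, S. AND MANTON, J. H. (2012). Brownian processes for Monte Carlo integration on compact Lie groups. *Stoch. Anal. Appl.* **30**.

[2] CLARK, J. M. C. AND CAMERON, R. J. (1980). The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences **25**, Springer, 162–171.

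[3] MÜLLER-GRONBACH, T. (2002). *Strong approximation of systems of stochastic differential equations*. Habilitation thesis, TU Darmstadt.

[4] DICKINSON, A. S. (2007). Optimal approximation of the second iterated integral of Brownian motion. *Stoch. Anal. Appl.* **25**, 1109–1128.

[5] COX, S. AND LUESINK, E. (2026). Stochastic processes on reductive homogeneous and symmetric spaces. arXiv:2610.42025.

[6] CARVERHILL, A. P. AND ELWORTHY, K. D. (1986). Lyapunov exponents for a stochastic analogue of the geodesic flow. *Trans. Amer. Math. Soc.* **295**, 85–105.

[7] BAXENDALE, P. H. (1986). Asymptotic behaviour of stochastic flows of diffeomorphisms: two case studies. *Probab. Theory Relat. Fields* **73**, 51–85.

[8] LIAO, M. (1994). The Brownian motion and the canonical stochastic flow on a symmetric space. *Trans. Amer. Math. Soc.* **341**, 253–274.

[9] JENTZEN, A., MÜLLER-GRONBACH, T. AND YAROSLAVTSEVA, L. (2015). On stochastic differential equations with arbitrary slow convergence rates for strong approximation. arXiv:1506.02828.

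[10] YOMDIN, Y. (1987). Volume growth and entropy. *Israel J. Math.* **57**, 285–300.

[11] LEDRAPPIER, F. (1986). Positivity of the exponent for stationary sequences of matrices. In *Lyapunov Exponents*, Lecture Notes in Mathematics **1186**, Springer, 56–73.

[12] BAXENDALE, P. H. (1989). Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Relat. Fields* **81**, 521–554.

[13] Lyapunov exponents of volume-preserving stochastic flows: quantitative lower bounds and positivity criteria (2026). arXiv:2612.31843.

[14] KUNITA, H. (1990). *Stochastic flows and stochastic differential equations*, Cambridge University Press.

[15] TRAUB, J. F., WASILKOWSKI, G. W. AND WOŹNIAKOWSKI, H. (1988). *Information-based complexity*, Academic Press.

[16] NUALART, D. (2006). *The Malliavin calculus and related topics*, 2nd edition, Springer.

[17] KOSTANT, B. (1955). Holonomy and the Lie algebra of infinitesimal motions of a Riemannian manifold. *Trans. Amer. Math. Soc.* **80**, 528–542.

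[18] FRIZ, P. AND RIEDEL, S. (2011). Convergence rates for the full Brownian rough paths with applications to limit theorems for stochastic flows. *Bull. Sci. Math.* **135**, 613–628.

[19] FURSTENBERG, H. (1963). Noncommuting random products. *Trans. Amer. Math. Soc.* **108**, 377–428.
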